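\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{mdframed}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Approximate Near Neighbor Search in $\ell_p$\\ with a Growing Approximation Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a locality sensitive hash (LSH) family for $\ell_p$, $1\le p\le 2$, that has exponent $\rho\le(1+\eps)/c^p$, makes near points collide with probability bounded below independently of $c$, and is evaluated in time polynomial in $c$. The family of Nguyen (2013) has $\rho=O((\ln c)^2/c^p)$ and takes time exponential in $c^p$. From our family we obtain a data structure for $c$-approximate near neighbor search with query time $O(dn^\rho\log^6n)$ and space $O(dn+n^{1+\rho}\log^2n)$, where $\rho=(1/2+\eps)/c^p$, for every $c$ above a constant depending on $\eps$. Here $c$ may grow with $n$ at any rate. The best earlier bounds, due to Andoni, Laarhoven, Razenshteyn and Waingarten (SODA 2017), have an additive $o(1)$ in the exponent, which dominates when $c$ grows quickly. In particular, near-linear space and polylogarithmic query time suffice for approximation $(\log n/\log\log n)^{1/p}$. Earlier methods give $\log n/(\log\log n)^{O(1)}$.
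\end{abstract}

\section{Introduction}
In the $c$-approximate near neighbor problem we are given a set $P$ of $n$ points in $\R^d$ and a radius $r$. If a query $q$ is within distance $r$ of $P$, we must report a point of $P$ within distance $cr$ of $q$. Locality sensitive hashing~\cite{HIM12} solves this problem with query time about $n^\rho$ and space about $n^{1+\rho}$. For $\ell_p$ with $1\le p\le2$, Datar et al.~\cite{DIIM04} obtained $\rho=O(1/c)$ with a hash function that costs a single inner product. Andoni and Indyk~\cite{AI06} reached $1/c^2+o(1)$ for $p=2$. Nguyen~\cite{Ngu13} extended their method to $1<p<2$ with $\rho=O((\ln c)^2/c^p)$, and later obtained $1/c^p+o(1)$ through an embedding~\cite{Ngu14}. This matches the lower bound for LSH~\cite{OWZ11}. Hashing that depends on the data lowers the exponent to $1/(2c^p-1)+o(1)$~\cite{AINR14,AR15}. More generally, for fixed $c$, it gives query exponent $\rho_q+o(1)$ and space exponent $1+\rho_u+o(1)$ whenever
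\begin{equation}\label{eq:alrw}
c^p\sqrt{\rho_q}+(c^p-1)\sqrt{\rho_u}=\sqrt{2c^p-1},
\end{equation}
and this curve is optimal in a model that captures hashing~\cite{ALRW17}. Outside that model, function inversion does better at the near-linear space end~\cite{McC24}.

The improvements on $1/c$ come with expensive hash functions. The one in~\cite{Ngu13} takes time $dc^{O((c\ln c)^p)}$, and the constructions in~\cite{AI06,AILRS15,CDGG18} also need time exponential in a power of $c$ to reach their exponents. For fixed $c$ this cost disappears into a factor $n^{o(1)}$. For growing $c$ it can far exceed $n^\rho$. With near-linear space and query time $d\log^{O(1)}n$, these methods give approximation $\log n/(\log\log n)^{O(1)}$, little better than~\cite{DIIM04}. We remove this cost.

\begin{theorem}\label{thm:lsh}
For every $\eps\in(0,1]$ there is $p_1>0$ such that the following holds for all $p\in[1,2]$, $c>1$, $r>0$ and $d$. There is an $(r,cr,p_1,p_2)$-sensitive family for $\ell_p^d$ with $\rho\le(1+\eps)/c^p$. A function from the family can be sampled, and evaluated at any given point, in expected time $O(dc^p+c^{4p})$.
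\end{theorem}

\begin{theorem}\label{thm:ann}
For every $\eps\in(0,1]$ there is $c_0$ such that the following holds for all $p\in[1,2]$, $\lambda\in[0,1]$, $n$, $d$ and $c\ge c_0$. Let
\[
\rho_u=\frac{2\lambda^2+\eps}{c^p},\qquad \rho_q=\frac{2(1-\lambda)^2+\eps}{c^p}.
\]
There is a data structure for $c$-approximate near neighbor search in $\ell_p^d$ with expected query time $O(dn^{\rho_q}\log^6n)$, expected space $O(dn+n^{1+\rho_u}\log^2n)$ and expected preprocessing time $O(dn^{1+\rho_u}\log^6n)$. Each fixed query succeeds with probability at least $1-1/n$.
\end{theorem}

In both theorems the hidden constants depend only on $\eps$. As $c$ grows, the curve~\eqref{eq:alrw} becomes $\sqrt{\rho_q}+\sqrt{\rho_u}=(1+o(1))\sqrt{2/c^p}$. Theorem~\ref{thm:ann} therefore attains it with an error that is a small fraction of $1/c^p$, whatever the relation between $c$ and $n$. It does not lower the exponent for fixed $c$; the gain is for $c$ growing with $n$. Taking $\lambda=\eps=1/2$ and $c^p=\ln n/\ln\ln n$ gives the following.

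\begin{corollary}\label{cor:polylog}
For $1\le p\le2$, near neighbor search in $\ell_p^d$ can be solved with approximation $(\ln n/\ln\ln n)^{1/p}$, expected query time $O(d\log^7n)$, expected space $O(dn+n\log^3n)$ and expected preprocessing time $O(dn\log^7n)$.
\end{corollary}

The closest work in this regime is by Krauthgamer, Petruschka and Petruschka~\cite{KPP26}, who study the related task of randomly partitioning a given set of $n$ points in $\ell_2$. They obtain separation parameter $\tilde O(\sqrt{\log n})$ in time $n^{1+o(1)}$, and announce an improvement to near-linear time.

Our hash function turns a point into the biases of $\Theta(c^p)$ coins, using random Fourier features~\cite{RR07}; see~\cite{RL09,Chr17} for earlier uses of these features in hashing. It then tosses the coins with shared randomness. If the coins are tossed one at a time, the chance that two points disagree is governed by the $\ell_1$ distance between their bias vectors. If the whole string is sampled at once, it is governed by the $\ell_2$ distance. This is the idea behind~\cite{BHH08,KORW08}, but the direct implementation takes exponential time. We sample the string up a binary tree and keep a short weighted list at each node, as in divide-and-conquer particle methods~\cite{LJN17}. The new ingredient is a rule for shortening these lists that leaves the likelihood ratio between two nearby inputs almost unchanged. The factor $1/2$ in the data structure comes from a separate argument, which shows that almost all entries of the buckets are covered by a few small balls per bucket.

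\section{Preliminaries}
\begin{definition}[\cite{HIM12}]
A random function $h$ on $\ell_p^d$ is $(r,cr,p_1,p_2)$-sensitive if $\Pr[h(x)=h(q)]$ is at least $p_1$ whenever $\|x-q\|_p\le r$, and at most $p_2$ whenever $\|x-q\|_p\ge cr$. Its exponent is $\rho=\ln(1/p_1)/\ln(1/p_2)$.
\end{definition}

We rescale so that $r=1$. We use a real RAM in which the floor function, elementary functions, and sampling a uniform or $p$-stable variable take unit time.

Three constants are fixed throughout, in the following order. First, $\gamma=\eps/40$. Second, $\beta\ge1$ is so large that, with $D=\sqrt\beta+1$,
\begin{equation}\label{eq:beta}
\tfrac12(1+\gamma)D^2-\tfrac12\beta+4D+1\le\gamma\beta\qquad\text{and}\qquad\ln128\le\gamma\beta .
\end{equation}
Third, $\eta\in(0,\gamma]$ is sufficiently small in terms of $\beta$. Put
\[
t=\lceil\beta c^p/\eta^3\rceil,\qquad L=\lceil\log_2t\rceil,\qquad W=L^{9/10},\qquad M=3t .
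\]
The choice of $\eta$ lets us assume that $L$ exceeds any given function of $D$. In particular $W\ge6$.

A \emph{feature} is a random pair $z=(\omega,\vartheta)$. Here $\vartheta$ is uniform in $[0,2\pi)$ and independent of $\omega\in\R^d$. The coordinates of $\omega$ are independent, symmetric and $p$-stable, scaled so that $\E\cos\langle\omega,x\rangle=\exp(-\eta\|x\|_p^p/c^p)$. Let $\phi_x(z)=\eta\cos(\langle\omega,x\rangle+\vartheta)$. We view $\phi_x$ as an element of the Hilbert space $L^2$ of functions of $z$. Averaging over $\vartheta$ and then over $\omega$ gives
\begin{equation}\label{eq:feature}
\|\phi_x-\phi_q\|_{L^2}^2=\eta^2\bigl(1-\exp(-\eta\|x-q\|_p^p/c^p)\bigr).
\end{equation}

For $a\in[-\eta,\eta]^t$, let $B_a(y)=\prod_j(1+a_jy_j)/2$ be the distribution on $\{\pm1\}^t$ of independent coins with means $a_j$. We need two estimates for a single coin.

\begin{fact}\label{fact:coin}
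Let $a,b\in[-\eta,\eta]$, let $y\in\{\pm1\}$ have mean $a$, and let $X=\ln\frac{1+ay}{1+by}$. Then
\begin{enumerate}
\item[(i)] $0\le\E X\le\frac12(1+\eta)(a-b)^2$ and $\E X^2\le2(a-b)^2$;
\item[(ii)] $\E e^{-\theta X}\le1-\frac12\theta(1-\theta)(1-3\eta)(a-b)^2$ for every $\theta\in(0,1)$.
\end{enumerate}
\end{fact}
\begin{proof}
We have $\E X=\int_a^b\frac{u-a}{1-u^2}\,du$ and $|X|\le|a-b|/(1-\eta)$, which give (i). For $u,v\in[1-\eta,1+\eta]$, Taylor's theorem in $v$ gives
\[
u^{1-\theta}v^\theta\le u+\theta(v-u)-\frac{\theta(1-\theta)}2\cdot\frac{1-\eta}{(1+\eta)^2}(v-u)^2 .
\]
For (ii), average this inequality over the two pairs $(u,v)=(1+a,1+b)$ and $(u,v)=(1-a,1-b)$.
\end{proof}

A \emph{random mark} on integer vectors of a fixed length is a function $U(\sigma)=(u_0+\sum_iu_i\sigma_i)\bmod1$, where the $u_i$ are independent and uniform in $[0,1)$. Its values are uniform in $[0,1)$ and pairwise independent.

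\section{The Hash Function}
Let $f(s)=\frac2W\sin^2(\pi s/W)$ for $s\in[0,W]$, and $f(s)=0$ otherwise. This is the density used in~\cite{KORW08}; we apply it on a logarithmic scale. Let $F(u)=f(\ln u)/u$ for $u>0$ and $F(0)=0$. Then $F$ is a probability density supported on $[1,e^W]$. It is bounded by $1$, and its total variation is
\[
\int_0^W|f'(s)-f(s)|e^{-s}\,ds\le\frac4W+\frac2W\le1 .
\]

Fix a binary tree of depth $L$ with leaves $1,\dots,t$, in which every internal node has two children. Each node has a set of \emph{labels}. The labels of a leaf are $+1$ and $-1$. The labels of an internal node are the pairs $(\pi,i)$, where $\pi=(\sigma_0,\sigma_1)$ consists of one label of each child and $i\ge0$ is an integer. The labels of a node are thus integer vectors of a common length, less than $2t$. A label $\sigma$ of the root contains one sign for each leaf, and we call this string $y(\sigma)\in\{\pm1\}^t$.

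Figure~\ref{fig:hash} assigns a weight $w_a(\sigma)$ to every label, for every $a\in[-\eta,\eta]^t$. Only labels of positive weight are ever generated. The figure defines both a hash value $h(x)$ and lists $\cL_K(x)$. The lists serve as locality sensitive filters~\cite{BDGL16} in Section~\ref{sec:ds}.

\begin{figure}[ht]
\begin{mdframed}
\textbf{Random choices}
\begin{enumerate}
\item Draw independent features $z_1,\dots,z_t$.
\item Draw an independent random mark $U_v$ for each internal node $v$, and one more mark $U_*$.
\end{enumerate}
\textbf{Weights for a vector $a\in[-\eta,\eta]^t$}
\begin{enumerate}
\item At leaf $j$, set $w_a(\pm1)=(1\pm a_j)/2$.
\item Visit the internal nodes $v$ from the bottom up. For $\pi=(\sigma_0,\sigma_1)$ let $g_a(\pi)=w_a(\sigma_0)w_a(\sigma_1)$, and set
\[
w_a(\pi,i)=\frac1M\,F\!\left(\frac{i+U_v(\pi)}{M g_a(\pi)}\right),
\]
or $w_a(\pi,i)=0$ if $g_a(\pi)=0$.
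\end{enumerate}
\textbf{Lists and hash value of a point $x\in\R^d$}
\begin{enumerate}
\item Compute the weights for $a(x)=(\phi_x(z_1),\dots,\phi_x(z_t))$.
\item For $K>0$, let $\cL_K(x)$ be the set of root labels $\sigma$ with $U_*(\sigma)<Kw_{a(x)}(\sigma)$.
\item If $\cL_{1/16}(x)$ has exactly one element, let $h(x)$ be that element. Otherwise let $h(x)=(\bot,x)$, a value that no other point receives.
\end{enumerate}
\end{mdframed}
\caption{\label{fig:hash}The hash function and its lists.}
\end{figure}

\section{Analysis}
We first study the weights for fixed vectors $a,b\in[-\eta,\eta]^t$, so that only the marks are random. Sums over $\sigma$ range over root labels, and $S_a=\sum_\sigma w_a(\sigma)$.

The following process describes a label chosen in proportion to $w_a$. Draw $y\sim B_a$, and draw an independent $s_v$ with density $f$ for each internal node $v$. At leaf $j$ put $\Lambda_j=\ln\frac{1+a_jy_j}{1+b_jy_j}$. At an internal node $v$ with children $v0$ and $v1$ put
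\begin{equation}\label{eq:process}
\Delta_v=\Lambda_{v0}+\Lambda_{v1},\qquad\Lambda_v=\Delta_v+\kappa(s_v,\Delta_v),\qquad\text{where }\kappa(s,\Delta)=\ln\frac{f(s)}{f(s+\Delta)}.
\end{equation}
The value $+\infty$ is allowed, and it propagates to all ancestors. Let $\Lambda$ be the value at the root.

\begin{lemma}\label{lem:moments}
For every nonnegative measurable function $G$,
\begin{equation}\label{eq:spine}
\E\sum_{\sigma:\,w_a(\sigma)>0}w_a(\sigma)\,G\Bigl(y(\sigma),\ln\frac{w_a(\sigma)}{w_b(\sigma)}\Bigr)=\E\,G(y,\Lambda).
\end{equation}
In particular, the labels with $y(\sigma)=y$ have expected total weight $B_a(y)$, and $\E S_a=1$. Moreover $\E S_a^2\le2$, and at each node the expected number of labels of positive weight is at most $Me^W$.
\end{lemma}
\begin{proof}
We prove~\eqref{eq:spine} for every subtree by induction. At a leaf it is the definition. Let $v$ be an internal node. Its two subtrees are independent. So if we sum over pairs $\pi$ with weights $g_a(\pi)$ and take expectations, the signs in $\pi$ and the number $\ln(g_a(\pi)/g_b(\pi))$ have the joint law of the signs below $v$ and $\Delta_v$.

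Now condition on the marks below $v$. Fix $\pi$ with $g=g_a(\pi)>0$, and let $\Delta=\ln(g/g_b(\pi))$. For the label $(\pi,i)$ put $s=\ln\frac{i+U_v(\pi)}{Mg}$. Then
\[
w_a(\pi,i)=e^{-s}f(s)/M,\qquad w_b(\pi,i)=e^{-s-\Delta}f(s+\Delta)/M,
\]
and the logarithm of their ratio is $\Delta+\kappa(s,\Delta)$. Since $U_v(\pi)$ is uniform, every $\psi\ge0$ satisfies
\[
\E\sum_{i\ge0}w_a(\pi,i)\psi(s)=\frac1M\int_0^\infty F\Bigl(\frac u{Mg}\Bigr)\psi\Bigl(\ln\frac u{Mg}\Bigr)du=g\int f(s)\psi(s)\,ds .
\]
This completes the induction. A positive weight requires $i+U_v(\pi)\le Mge^W$, and the expected number of such $i$ is $Mge^W$. Summing over $\pi$ and taking expectations gives the bound $Me^W$.

For the second moment, keep the conditioning and let $Y_\pi=\sum_iw_a(\pi,i)$. These variables are pairwise independent and $\E Y_\pi=g$. Comparing a Riemann sum with its integral gives $|Y_\pi-g|\le1/M$, because $F$ has total variation at most $1$. Hence $\operatorname{Var}Y_\pi\le\E|Y_\pi-g|/M\le2g/M$. Let $S^{(v)}$ be the total weight at $v$, which has mean $1$. Removing the conditioning,
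\[
\E(S^{(v)})^2\le\E(S^{(v0)})^2\,\E(S^{(v1)})^2+\frac2M\le\Bigl(1+\frac2M\Bigr)\E(S^{(v0)})^2\,\E(S^{(v1)})^2 .
\]
There are $t-1$ internal nodes, so $\E S_a^2\le e^{2t/M}=e^{2/3}\le2$.
\end{proof}

\begin{corollary}\label{cor:time}
The random choices occupy $O(dt+t\log t)$ words. For every $x$ and $K$, we can compute $\cL_K(x)$ and $h(x)$ in expected time $O(dt+t^4)$.
\end{corollary}
\begin{proof}
The features occupy $O(dt)$ words, and the marks on each level occupy $O(t)$ words. Computing $a(x)$ takes time $O(dt)$. At a node $v$, the mark is a sum of one term for each child. After $O(t)$ work per child label, we therefore find $U_v(\pi)$ and the interval of relevant $i$ in constant time per pair. The children are independent, so the expected number of pairs is at most $(Me^W)^2$. Writing a new label takes time $O(t)$. The expected total is $O(dt+t^3e^{2W})$, and $e^{2W}=t^{o(1)}$.
\end{proof}

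The next lemma is the main step. Without the terms $\kappa$, the variable $\Lambda$ would be the log-likelihood ratio of $B_a$ and $B_b$. There are $t-1$ such terms, but the one at $v$ has size only about $|\Delta_v|/W$, and the second moments of the $\Delta_v$ on a single level have a bounded sum. The total error is thus controlled by the depth of the tree.

\begin{lemma}\label{lem:stable}
If $\|a-b\|_2\le D$, then with probability at least $3/4$,
\[
\Lambda\le\tfrac12(1+\eta)\|a-b\|_2^2+4D+1 .
\]
\end{lemma}
\begin{proof}
In this proof $C$ denotes constants that depend only on $D$. For a node $v$, let $\beta_v=\sum_j(a_j-b_j)^2$ and $X_v=\sum_j\Lambda_j$, where $j$ ranges over the leaves of the subtree of $v$. By Fact~\ref{fact:coin}(i), $0\le\E X_v\le\frac12(1+\eta)\beta_v$ and $\operatorname{Var}X_v\le2\beta_v$. Since $\beta_v\le D^2$, we also have $\E X_v^2\le C\beta_v$. Let $X$ be the sum at the root. Chebyshev's inequality gives $\Pr[X>\E X+4D]\le1/8$. It remains to show that $\Pr[|\Lambda-X|>1]\le1/8$.

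\emph{One node.} Put $H=L^{2/3}$. Let $\tilde\kappa(s,\Delta)$ equal $\kappa(s,\Delta)$ if $|\Delta|\le H$ and $|\kappa(s,\Delta)|\le1$, and let it be $0$ otherwise. We claim that for fixed $\Delta\in\R$ and $s$ with density $f$,
\begin{equation}\label{eq:onenode}
\Pr[|\kappa|>1]\le\frac{C\Delta^2}{W^2},\qquad\E\tilde\kappa^2\le\frac{C\Delta^2}{W^2},\qquad|\E\tilde\kappa|\le\frac{C\Delta^2}{W^2}\,\one[|\Delta|\le H].
\end{equation}
The function $\sqrt f$ is Lipschitz on $\R$, and the square of its derivative has integral $\pi^2/W^2$. Hence
\[
I:=\int\Bigl(\sqrt{f(s+\Delta)}-\sqrt{f(s)}\Bigr)^2ds\le\frac{\pi^2\Delta^2}{W^2}.
\]
The variable $\xi=e^{-\kappa/2}=\sqrt{f(s+\Delta)/f(s)}$ satisfies $\E(1-\xi)^2\le I$ and $\E(1-\xi)=I/2$. If $|\kappa|>1$ then $|1-\xi|>1/3$, which gives the first bound. The other two are trivial if $|\Delta|>H$. If $|\Delta|\le H$, then
\[
|\tilde\kappa|\le C|1-\xi|\qquad\text{and}\qquad|\tilde\kappa-2(1-\xi)|\le C(1-\xi)^2 .
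\]
This follows by expanding $-2\ln\xi$ when $|\kappa|\le1$, and from $|1-\xi|>1/3$ otherwise. Taking expectations proves~\eqref{eq:onenode}.

\emph{The truncated process.} Run~\eqref{eq:process} with the same $y$ and $s_v$, but with $\tilde\kappa$ in place of $\kappa$. Call the results $\tilde\Delta_v$ and $\tilde\Lambda_v$. We show by induction that
\begin{equation}\label{eq:induction}
\E(\tilde\Lambda_v-X_v)^2\le L^{-1/5}\beta_v .
\end{equation}
At a leaf the left side is zero. Suppose that~\eqref{eq:induction} holds strictly below $v$, and let $u$ range over the internal nodes of the subtree of $v$, including $v$. Since $\tilde\Delta_u=X_u+(\tilde\Lambda_{u0}-X_{u0})+(\tilde\Lambda_{u1}-X_{u1})$, we have
\begin{equation}\label{eq:delta}
\E\tilde\Delta_u^2\le C\beta_u .
\end{equation}
Write $\tilde\kappa_u=\tilde\kappa(s_u,\tilde\Delta_u)$ and $\delta_u=\E[\tilde\kappa_u\mid\tilde\Delta_u]$. Then
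\[
\tilde\Lambda_v-X_v=\sum_u(\tilde\kappa_u-\delta_u)+\sum_u\delta_u .
\]
If we reveal $y$ and then the $s_u$ from the bottom up, the terms of the first sum are martingale differences. The $\beta_u$ on one level add up to at most $\beta_v$. By~\eqref{eq:onenode} and~\eqref{eq:delta}, the first sum thus has second moment at most $CL\beta_v/W^2$.

The same two bounds give $\E|\delta_u|\le C\beta_u/W^2$ and $\E\delta_u^2\le CH^2\beta_u/W^4$. The $\delta_u$ on one level depend on disjoint subtrees and are independent. Their sum therefore has second moment at most $C(H^2\beta_v+\beta_v^2)/W^4\le CH^2\beta_v/W^4$. Adding the at most $L$ levels by the triangle inequality in $L^2$, we get
\[
\E(\tilde\Lambda_v-X_v)^2\le C\Bigl(\frac L{W^2}+\frac{L^2H^2}{W^4}\Bigr)\beta_v\le CL^{-4/15}\beta_v .
\]
The constant does not depend on $v$, so~\eqref{eq:induction} follows for large $L$.

\emph{Removing the truncation.} The two processes coincide unless some internal node $u$ has $|\tilde\Delta_u|>H$ or $|\kappa(s_u,\tilde\Delta_u)|>1$. By~\eqref{eq:onenode} and~\eqref{eq:delta}, this has probability at most
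\[
\sum_uC\beta_u(H^{-2}+W^{-2})\le CL(H^{-2}+W^{-2})\le CL^{-1/3}.
\]
Together with~\eqref{eq:induction}, this gives $\Pr[|\Lambda-X|>1]\le CL^{-1/3}+D^2L^{-1/5}\le1/8$ for large $L$.
\end{proof}

We can now bound the collision probabilities. For a near pair we compare both bias vectors with a third one on the segment between them. A label that is typical for the third vector has substantial weight for both points. Put
\[
K(\lambda)=\exp\bigl((\lambda^2/2+\gamma)\beta\bigr).
\]

\begin{lemma}\label{lem:near}
Let $\|x-q\|_p\le1$ and $\lambda\in[0,1]$. Then
\[
\Pr\bigl[\cL_{K(\lambda)}(x)\cap\cL_{K(1-\lambda)}(q)\ne\emptyset\bigr]\ge\frac1{24}
\qquad\text{and}\qquad
\Pr[h(x)=h(q)]\ge\frac1{128\,K(1/2)} .
\]
\end{lemma}
\begin{proof}
Let $a=a(x)$ and $b=a(q)$. Then $\|a-b\|_2^2$ is a sum of independent terms in $[0,4\eta^2]$. By~\eqref{eq:feature} its mean is at most $t\eta^3/c^p\le\beta+1$, so its variance is at most $4\eta^2(\beta+1)$. By Chebyshev's inequality, it is at most $\beta+1+2\sqrt\beta=D^2$ with probability at least $1/2$. Fix features for which this holds.

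Let $m=(1-\lambda)a+\lambda b$, so that $\|m-a\|_2\le\lambda D$ and $\|m-b\|_2\le(1-\lambda)D$. Call a root label \emph{good} if
\[
w_m(\sigma)\le K(\lambda)w_a(\sigma)\qquad\text{and}\qquad w_m(\sigma)\le K(1-\lambda)w_b(\sigma).
\]
Let $Z$ be the sum of $w_m(\sigma)$ over the good labels. Apply~\eqref{eq:spine} and Lemma~\ref{lem:stable} to the pairs $(m,a)$ and $(m,b)$. By~\eqref{eq:beta}, the labels that violate either one of the two conditions have expected $w_m$-weight at most $1/4$ for each condition. Hence $\E Z\ge1/2$. Since $Z\le S_m$, we also have $\E Z\le1$ and $\E Z^2\le2$.

Let $N$ count the good labels with $U_*(\sigma)<w_m(\sigma)$. Each of them lies in both lists. Weights are at most $1$, so $\E N=\E Z\ge1/2$. Pairwise independence gives $\E N^2\le\E Z+\E Z^2\le3$. Thus $\Pr[N>0]\ge(\E N)^2/\E N^2\ge1/12$. With the factor $1/2$ for the features, this is the first bound.

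For the second bound take $\lambda=1/2$ and $K=K(1/2)$. For a good label $\sigma$, consider the event that $U_*(\sigma)<w_m(\sigma)/(16K)$ and that no other label $\sigma'$ has $U_*(\sigma')<(w_a(\sigma')+w_b(\sigma'))/16$. This event implies $h(x)=h(q)=\sigma$, so the events for different $\sigma$ are disjoint. By pairwise independence and a union bound, their total probability is at least
\[
\frac1{16K}\,\E\Bigl[Z\Bigl(1-\frac{S_a+S_b}{16}\Bigr)\Bigr]\ge\frac1{16K}\Bigl(\frac12-\frac4{16}\Bigr)=\frac1{64K}.
\]
Here we used $\E[ZS_a]\le2$ and $\E[ZS_b]\le2$, which follow from the Cauchy--Schwarz inequality. The features again cost a factor $1/2$.
\end{proof}

\begin{lemma}\label{lem:far}
If $\|x-q\|_p\ge c$, then $\Pr[h(x)=h(q)]\le\exp(-(1-4\gamma)\beta c^p/8)$.
\end{lemma}
\begin{proof}
Fix the features, and let $a=a(x)$ and $b=a(q)$. A collision requires a label in both lists, so its probability is at most $\E\sum_\sigma\min(w_a(\sigma),w_b(\sigma))$. Group the labels by $y(\sigma)$. By Lemma~\ref{lem:moments} and Fact~\ref{fact:coin}(ii) with $\theta=1/2$, this is at most
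\[
\sum_y\min(B_a(y),B_b(y))\le\sum_y\sqrt{B_a(y)B_b(y)}\le\prod_{j=1}^t\Bigl(1-\frac{1-3\eta}8(a_j-b_j)^2\Bigr).
\]
Now average over the independent features. By~\eqref{eq:feature}, $\E(a_j-b_j)^2\ge\eta^2(1-e^{-\eta})\ge(1-\eta)\eta^3$. The claim follows because $t\eta^3\ge\beta c^p$ and $\eta\le\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lsh}]
Take $p_1=1/(128K(1/2))$, which depends only on $\eps$. By~\eqref{eq:beta}, $\ln(1/p_1)\le(1+16\gamma)\beta/8$. Lemmas~\ref{lem:near} and~\ref{lem:far} give
\[
\rho\le\frac{1+16\gamma}{(1-4\gamma)c^p}\le\frac{1+\eps}{c^p}.
\]
The running time follows from Corollary~\ref{cor:time}, since $t=O(c^p)$.
\end{proof}

\section{The Data Structure}\label{sec:ds}
The usual reduction~\cite{HIM12} would concatenate about $8\ln n/(\beta c^p)$ hash values, so that far points almost never collide. We use half as many. A bucket may then hold many far points, so we keep only a few representatives from it.

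Let $c_0=6/\eta^2$. We may assume that $n$ exceeds a constant depending on $\eps$, since otherwise a linear scan suffices. We may also assume $c^p\le\ln n$. Indeed, a larger $c$ can be replaced by $(\ln n)^{1/p}\ge c_0$, for which $n^{\rho_q}$ and $n^{\rho_u}$ are already $O(1)$. Put
\[
k=\Bigl\lceil\frac{4(1+10\eta)\ln n}{\beta c^p}\Bigr\rceil,\qquad T=kt,\qquad J=\Bigl\lceil\frac{2T\ln n}\eta\Bigr\rceil .
\]
Then $T\ge4(1+10\eta)\eta^{-3}\ln n$, $T=O(\log n)$ and $J=O(\log^2n)$.

A \emph{table} uses $k$ independent copies of Figure~\ref{fig:hash}. The \emph{keys} of a data point $x$ are the tuples in the product of its $k$ lists $\cL_{K(\lambda)}(x)$. The keys of a query $q$ are the tuples in the product of its $k$ lists $\cL_{K(1-\lambda)}(q)$. The \emph{bucket} of a key is the set of data points that have this key. The data structure is given in Figure~\ref{fig:ds}.

\begin{figure}[ht]
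\begin{mdframed}
\textbf{Preprocessing.} Start with $Q=P$ and perform $\lceil\log_2n\rceil$ rounds, each with fresh randomness.
\begin{enumerate}
\item Build $\lceil2\cdot24^k\ln n\rceil$ independent tables for $Q$.
\item In each nonempty bucket, start with all points uncovered and repeat the following $J$ times, or until all are covered. Choose a uniformly random uncovered point as a \emph{representative}, and cover all points of the bucket within distance $c-1$ of it. Store only the key and the representatives.
\item Replace $Q$ by the set of points that stayed uncovered in at least one bucket.
\end{enumerate}
Store the final set $Q$ as a list.

\medskip
\textbf{Query.} Look up every key of $q$ in every table of every round. Examine the representatives found there and the final list. Return any of these points that is within distance $c$ of $q$.
\end{mdframed}
\caption{\label{fig:ds}The data structure.}
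\end{figure}

We must show that $Q$ shrinks in every round. Fix a nonempty $Q$ and one table, with features $z_1,\dots,z_T$. A key determines a string $y\in\{\pm1\}^T$, obtained by concatenating the strings of its $k$ labels. For $j=1,\dots,T$ define
\[
\mu_j=\sum_{x'\in Q}\nu_j(x')\phi_{x'}\in L^2,\qquad\text{where }\ \nu_j(x')\propto\prod_{i<j}\bigl(1+y_i\phi_{x'}(z_i)\bigr)\ \text{ and }\ \sum_{x'\in Q}\nu_j(x')=1 .
\]
These centers are used only in the analysis. Put $R^2=(1-3\eta)\eta^3/2$. Call $x\in Q$ \emph{exceptional} for $y$, and for any key with string $y$, if $\|\phi_x-\mu_j\|_{L^2}>R$ for all $j$. The next proof uses the standard fact that a uniform mixture of at most $n$ distributions loses at most a factor $n$ in likelihood against each of them; see for example~\cite{YB99}.

\begin{lemma}\label{lem:exceptional}
For each $x\in Q$, the expected number of keys of $x$ in one table is at most $K(\lambda)^k$. The expected number of its keys for which it is exceptional is at most $K(\lambda)^kn^{-\eta^2}$.
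\end{lemma}
\begin{proof}
Condition on the features. By Lemma~\ref{lem:moments} and the independence of the $k$ copies, the expected number of keys of $x$ with string $y$ is at most $K(\lambda)^k\prod_j(1+y_j\phi_x(z_j))/2$. This gives the first claim. For the second, draw the pairs $(z_j,y_j)$ independently, with $y_j$ having mean $\phi_x(z_j)$ given $z_j$. It suffices to show that $x$ is exceptional for $y$ with probability at most $n^{-\eta^2}$.

By telescoping,
\[
\prod_{j\le T}\bigl(1+y_j\mu_j(z_j)\bigr)=\frac1{|Q|}\sum_{x'\in Q}\ \prod_{j\le T}\bigl(1+y_j\phi_{x'}(z_j)\bigr).
\]
So the products $V_j=\prod_{i\le j}\frac{1+y_i\mu_i(z_i)}{1+y_i\phi_x(z_i)}$ satisfy $V_T\ge1/n$. Let $A_j$ be the event that $\|\phi_x-\mu_i\|_{L^2}>R$ for all $i\le j$. Both $A_j$ and $\mu_j$ are determined by the first $j-1$ pairs. Apply Fact~\ref{fact:coin}(ii) with $\theta=\eta$ to $y_j$, and then average over $z_j$. This gives
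\[
\E\bigl[V_j^\eta\one_{A_j}\bigr]\le\Bigl(1-\tfrac12\eta(1-\eta)(1-3\eta)R^2\Bigr)\E\bigl[V_{j-1}^\eta\one_{A_{j-1}}\bigr].
\]
The factor in parentheses is at most $\exp(-(1-7\eta)\eta^4/4)$. Hence
\[
n^{-\eta}\Pr[A_T]\le\E\bigl[V_T^\eta\one_{A_T}\bigr]\le n^{-\eta(1-7\eta)(1+10\eta)}\le n^{-\eta(1+\eta)},
\]
where the last step uses $\eta\le1/40$.
\end{proof}

The points of a bucket that are not exceptional lie in $T$ balls of radius $R$ in $L^2$. A ball of radius $R$ in a Hilbert space holds few points at mutual distances noticeably above $\sqrt2R$. This factor $\sqrt2$ is also the source of the gain in~\cite{AINR14,AR15}.

\begin{lemma}\label{lem:cover}
Suppose a bucket has $N$ points, of which $N_0$ are exceptional for its key. Then the expected number of points left uncovered in it is at most $2N_0+N/n$.
\end{lemma}
\begin{proof}
Call the other points of the bucket ordinary. If $\|x-x'\|_p>c-1$, then~\eqref{eq:feature} and $c\ge2/\eta$ give
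\[
\|\phi_x-\phi_{x'}\|_{L^2}^2\ge\eta^2\bigl(1-e^{-\eta(1-\eta)}\bigr)\ge(1-2\eta)\eta^3 .
\]
For $m$ points in a ball of radius $R$, the squared distances over all ordered pairs add up to at most $2m^2R^2$. If the points are pairwise separated as above, then $(1-1/m)(1-2\eta)\le1-3\eta$, and so $m\le1/\eta$.

Join two ordinary points when their $\ell_p$ distance is at most $c-1$. We have shown that this graph has no independent set larger than $T/\eta$. By Tur\'an's theorem, a graph with $m$ vertices and average degree $\bar d$ has an independent set of size at least $m/(\bar d+1)$. Hence a uniformly random member of any set of $m$ ordinary points covers at least $\eta m/T$ of them in expectation.

Let $m_j$ be the number of uncovered ordinary points after $j$ steps. While $m_j>N_0$, the next representative is ordinary with probability at least $1/2$. Since $m_j$ never increases,
\[
\E\bigl[m_{j+1}\one[m_{j+1}>N_0]\bigr]\le\Bigl(1-\frac\eta{2T}\Bigr)\E\bigl[m_j\one[m_j>N_0]\bigr].
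\]
After $J$ steps this expectation is at most $N/n$. The number of uncovered points is at most $N_0+m_J\le2N_0+m_J\one[m_J>N_0]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ann}]
\emph{Correctness.} Let $x\in P$ satisfy $\|x-q\|_p\le1$. The keys of $x$ are defined in every table, whether or not $x$ is still in $Q$. By Lemma~\ref{lem:near}, $x$ and $q$ share a key in a given table with probability at least $24^{-k}$. So they share a key in every round, except with probability at most $\lceil\log_2n\rceil/n^2\le1/n$. Assume that they do.

If $x$ is in the final list, the query examines it. Otherwise $x$ leaves $Q$ in some round, and in that round it is covered in all of its buckets. The query visits one of these buckets, and finds there a representative within distance $(c-1)+1=c$.

\emph{Number of keys.} By~\eqref{eq:beta}, $24^kK(\lambda)^k\le\exp((\lambda^2/2+2\gamma)\beta k)$. We also have
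\[
\beta k\le\frac{4(1+10\gamma)\ln n}{c^p}+\beta
\qquad\text{and}\qquad
4(1+10\gamma)\Bigl(\frac{\lambda^2}2+2\gamma\Bigr)\le2\lambda^2+30\gamma\le2\lambda^2+\eps .
\]
Hence $24^kK(\lambda)^k=O(n^{\rho_u})$, and in the same way $24^kK(1-\lambda)^k=O(n^{\rho_q})$. In one round, a data point thus has $O(n^{\rho_u}\log n)$ keys in expectation, and a query has $O(n^{\rho_q}\log n)$.

\emph{Progress.} Condition on the set $Q$ at the start of a round, and sum Lemma~\ref{lem:cover} over all buckets of the round. By Lemma~\ref{lem:exceptional}, the next set has expected size at most
\[
|Q|\cdot O(n^{\rho_u}\log n)\cdot\bigl(2n^{-\eta^2}+1/n\bigr).
\]
Since $\rho_u\le3/c_0=\eta^2/2$ and $n$ is large, this is at most $|Q|/2$. So the expected sizes of the sets $Q$ add up to at most $2n$, and the final list has expected size at most $1$.

\emph{Costs.} A key consists of $O(\log n)$ integers of size $t^{O(1)}$. We store the keys of each table in a trie, so that an insertion or a lookup takes time $O(\log^2n)$. Representatives are stored as indices into $P$. The tables therefore take expected space $O(n^{1+\rho_u}\log^2n)$. Since $24^k=O(\sqrt n)$, the random choices of all the tables fit in $O(dn)$ words, as does $P$.

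By Corollary~\ref{cor:time}, computing the $k$ lists of a point in one table takes expected time $O(d\log n+\log^4n)$. There are $O(24^k\log^2n)$ tables in all, and $24^k=O(n^{\min(\rho_u,\rho_q)})$. Each key of a data point or of a query then costs $O(dJ+\log^2n)=O(d\log^2n)$. Adding these costs gives the stated preprocessing and query times.
\end{proof}

\section{Discussion}
The norm enters the analysis of the hash function only through~\eqref{eq:feature}. Lemmas~\ref{lem:moments} and~\ref{lem:stable} concern arbitrary sequences of slightly biased coins, and may be useful in other places where product distributions must be sampled consistently. The constants we obtain are very large, and we have not optimized the logarithmic factors. We do not know whether the term $\eps/c^p$ in Theorem~\ref{thm:ann} can be removed, so that the curve~\eqref{eq:alrw} is attained with a single polylogarithmic factor for all $c$ at once.

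\end{document}
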